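# The information lost by $t$-statistics in very high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is lost when $m$ samples of size $n$ are reduced to their $t$-statistics before the proportion of non-zero means is estimated. The error laws are unknown, may differ between samples, and have a bounded standardized moment of order $q>2$. When every non-zero noncentrality is at least $\varepsilon$ in absolute value, the minimax mean absolute error is shown to be asymptotically $1/\{1+\cosh(\varepsilon s)\}$, where $s^2=\log\min(m,n^{q-2})$. Under four moments, $t$-statistics are therefore as informative as normal data with known variance up to $m=n^2$, and further tests do not improve the limit. The cause is an exact failure of identifiability, which occurs even if all null samples are normal. For the full data, the same formula holds with $s^2=\log m$ whenever $\log m=o(n)$. We also find $s$ for exponentially large $m$, with a constant that is sharp as the moment bound grows. It stops increasing at $m=4^n$. The results for $t$-statistics extend to two samples.

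## 1. Introduction

Genomic and imaging studies measure a very large number $m$ of features on a moderate number $n$ of subjects. The usual first step is to reduce the measurements on each feature to a $t$-statistic. Everything else, including the estimate of the proportion $\pi_1$ of alternative hypotheses, is then computed from these $m$ numbers. This proportion determines how far a critical value can be lowered: for independent exact $p$-values, the procedure of Benjamini and Hochberg [2] at level $\gamma$ has false discovery rate (FDR) $(1-\pi_1)\gamma$.

The case for the reduction rests on robustness. Fan, Hall and Yao [10] and Liu and Shao [16] showed that normal calibration of $t$-statistics remains valid for $\log m=o(n^{1/3})$ under low-order moment conditions. Cao and Kosorok [6] studied critical values for the FDR under a finite fourth moment, with $m$ arbitrarily large. They also proposed an estimator of $\pi_1$ that uses only the $t$-statistics. Their consistency theorem requires all non-zero noncentralities $\sqrt n\mu_i/\sigma_i$ to diverge. These results concern the validity of the reduction. They do not say how much information it discards.

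There is a large literature on estimating $\pi_1$. Estimators based on $p$-values are studied in [11, 17, 18]. For normal test statistics, Jin [12] and Jin and Cai [13] introduced Fourier estimators that also count weak signals, and Cai and Jin [5] obtained optimal rates. The minimax rates of Carpentier and Verzelen [7] show that the critical signal size is then of order $(\log m)^{-1/2}$. Other specified families are treated in [4, 8]. For binomial data, Tian, Kong and Valiant [19] and Vinayak et al. [22] recover the distribution of the success probabilities at the rates $1/n$ and $(n\log m)^{-1/2}$; see also [14]. In the Fourier and binomial results, the sampling law under the alternative belongs to a known family. A moment condition supplies no such family.

This leads to our question. Under a moment condition alone, how weak can the signals be if $\pi_1$ is to be recovered from the $t$-statistics, and can the full data do better? In both cases the answer is a bandwidth $s$. If the non-zero noncentralities are at least $a/s$, then the limiting minimax error is $1/(1+\cosh a)$. Table 1 gives the bandwidths under four moments.

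**Table 1.** Bandwidths for $q=4$. The function $I$ is defined in Section 2.2. In the last two rows, the full-data constant is sharp as the bound on the kurtosis grows.

| Number of tests | $t$-statistics | Full data |
|---|---|---|
| $m\le n^2$ | $\sqrt{\log m}$ | $\sqrt{\log m}$ |
| $m\ge n^2$, $\log m=o(n)$ | $\sqrt{2\log n}$ | $\sqrt{\log m}$ |
| $m=e^{\beta n}$, $0<\beta<\log4$ | $\sqrt{2\log n}$ | $I^{-1}(\beta)\sqrt n$ |
| $m\ge4^n$ | $\sqrt{2\log n}$ | $\sqrt n$ |

We make three contributions. (1) We prove an exact representation of non-central $t$ mixtures by contaminated normal populations. It yields models with very different values of $\pi_1$ whose $t$-statistics have identical laws. (2) We find the limiting minimax risk for $t$-statistics at every growth rate of $m$, and an explicit estimator that attains it. (3) We determine the bandwidth of the full data, with unknown and unequal variances, including the exponential range of $m$. To our knowledge, the loss from the reduction has not been quantified before.

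Our estimator for $t$-statistics has the form introduced in [12]. The lower bounds use moment matching [15] and Chebyshev polynomials, as in Wu and Yang [23]. Those methods give laws that are close. Since $m$ is unrestricted, we need laws that are equal, and contribution (1) provides them.

Section 2 gives the model and the one-sample results. Section 3 treats two-sample $t$-statistics, and Section 4 discusses limitations. The proofs are collected in the Appendix.

## 2. One-sample $t$-test

We begin with the model and the representation theorem. The minimax results come next, followed by the estimators.

### 2.1. Basic framework

We observe
$$X_{ij}=\mu_i+\epsilon_{ij},\qquad 1\le i\le m,\quad 1\le j\le n.$$
The rows are independent, and row $i$ is an i.i.d. sample from a law $P_i$ with mean $\mu_i$ and variance $\sigma_i^2>0$. Let $Z$ be standard normal, with tail function $\bar\Phi$. Fix $q>2$ and $K>E|Z|^q$. We assume that each $P_i$ belongs to
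$$\mathcal P=\{P:\ E_P|X-\mu|^q\le K\sigma^q\}.$$
The noncentrality of $P$ is $\theta(P)=\sqrt n\mu/\sigma$, and $\theta_i=\theta(P_i)$. Put
$$\mathcal P(\varepsilon)=\{P\in\mathcal P:\ \theta(P)=0\text{ or }|\theta(P)|\ge\varepsilon\},\qquad \pi_1=\frac1m\#\{i:\mu_i\ne0\}.$$
For $q=4$, this is a scale-invariant version of the model in [6], taken conditionally on the hidden states and the parameters. Our upper bounds are uniform in $(P_1,\dots,P_m)$, so the hidden states may be arbitrarily dependent.

Let $T_i=\sqrt n\bar X_i/S_i$ be the usual $t$-statistic, with $T_i=0$ if $S_i=0$. Write $\mathcal L_P$ for its law when $P_i=P$. Define
$$\mathcal R_T(\varepsilon)=\inf_{\hat\pi_1}\ \sup_{P_1,\dots,P_m\in\mathcal P(\varepsilon)}E|\hat\pi_1-\pi_1|,$$
where $\hat\pi_1$ ranges over functions of $T_1,\dots,T_m$. Define $\mathcal R_X(\varepsilon)$ in the same way with functions of all the data. Both risks are non-increasing in $\varepsilon$. Limits are taken as $n\to\infty$ and $m=m_n\to\infty$.

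Let $M_\theta$ be the non-central $t$ law with $n-1$ degrees of freedom and noncentrality $\theta$. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, and let $\|\cdot\|$ be the total variation norm.

**Theorem 2.1.** *Fix $0<\tau<1$. There is a constant $C=C(q,K,\tau)$ such that the following holds for all large $n$. For every finite signed measure $\nu$ on $\mathbb R$, there is a signed measure $\Gamma$ with*
$$\int M_\theta\,\nu(d\theta)=\int\mathcal L_P\,\Gamma(dP),\qquad \|\Gamma\|\le Cn^{q/2-1}\|\nu*\varphi_\tau\|_1. \tag{2.1}$$
*The measure $\Gamma$ is carried by laws $P\in\mathcal P$ that are mixtures of at most two normal laws and satisfy $|\theta(P)|\ge1/4$.*

**Remark 2.1.** Suppose that two distributions of noncentralities differ by $o(n^{1-q/2})$ after normal smoothing. Then a vanishing fraction of additional alternatives removes the difference between the laws of the $t$-statistic completely. Rare outliers are also the mechanism of Bahadur and Savage [1], whose argument needs a class with no uniform moment bound. Here $K$ may be arbitrarily close to its value for the normal law.

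### 2.2. Main results

Let
$$I(\omega)=(1+\omega)\log(1+\omega)+(1-\omega)\log(1-\omega),\qquad 0\le\omega\le1.$$
This function increases from $0$ to $\log 4$, and $I(\omega)\sim\omega^2$ as $\omega\to0$. Define
$$s_T=\sqrt{\log\min(m,n^{q-2})},\qquad s_X=\sqrt n\,I^{-1}\Bigl(\min\Bigl\{\frac{\log m}{n},\log4\Bigr\}\Bigr),$$
and
$$\Psi(a)=\frac1{1+\cosh a}=\frac12\operatorname{sech}^2(a/2).$$

**Theorem 2.2.** *Let $a>0$.*

*(i) For every sequence $m\to\infty$, we have $\mathcal R_T(a/s_T)\to\Psi(a)$.*

*(ii) For every $\eta>0$ and all large $n$, there are probability measures $\Pi_0,\Pi_1$ on $\mathcal P\bigl(a/\sqrt{(q-2)\log n}\bigr)$ such that*
$$\int\mathcal L_P\,\Pi_0(dP)=\int\mathcal L_P\,\Pi_1(dP),$$
*while $\Pi_1(\mu=0)=0$ and $\Pi_0(\mu=0)\ge\operatorname{sech}^2(a/2)-\eta$. Under $\Pi_0$, every null population is $N(0,1)$.*

**Theorem 2.3.** *Let $a>0$ and suppose that $n^{-1}\log m\to\beta\in[0,\infty]$.*

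*(i) We have $\limsup\mathcal R_X(a/s_X)\le\Psi(a)$.*

*(ii) If $\beta=0$, then $\mathcal R_X(a/s_X)\to\Psi(a)$. The lower bound holds even if all errors are known to be standard normal.*

*(iii) If $\beta>0$, then $\liminf\mathcal R_X(a/s_X)$ is positive, and it tends to $\Psi(a)$ as $K\to\infty$.*

Note that $s_T^2\asymp\log\min(m,n)$ and $s_X^2\asymp\min(\log m,n)$. Monotonicity in $\varepsilon$ and a subsequence argument give the following.

**Corollary 2.1.** *For any sequence $\varepsilon_n>0$,*
$$\mathcal R_T(\varepsilon_n)\to0\iff\varepsilon_n^2\min(\log m,\log n)\to\infty,$$
$$\mathcal R_X(\varepsilon_n)\to0\iff\varepsilon_n^2\min(\log m,n)\to\infty.$$

Thus the reduction costs nothing asymptotically when $m\le n^{q-2}$. When $m=n^b$ with $b>q-2$, the signals must be larger by the factor $\sqrt{b/(q-2)}$ to give the same risk. When $m$ grows faster than every power of $n$, the factor is unbounded.

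**Remark 2.2.** The same thresholds govern estimation of the false discovery proportion at a fixed critical value $c$. Let $R$ be the number of rejections and $V$ the number of false rejections. The central limit theorem holds uniformly over $\mathcal P$, so
$$V/m=2(1-\pi_1)\bar\Phi(c)+o_P(1),\qquad R/m\ge2\bar\Phi(c)-o_P(1).$$
Since $R$ is observed, $V/R$ can be estimated uniformly consistently if and only if $\pi_1$ can.

**Remark 2.3.** The loss can also affect power. Suppose that $\varepsilon_ns_T\to0$ and $\varepsilon_ns_X\to\infty$, so that $m>n^{q-2}$ eventually. Consider procedures whose FDR is at most $\gamma+o(1)$ uniformly over $\mathcal P(\varepsilon_n)^m$.

With the full data, take a uniformly consistent $\hat\pi_1$, reject everything if $\hat\pi_1\ge1-\gamma$, and reject nothing otherwise. The FDR is at most $\gamma+E|\hat\pi_1-\pi_1|$, and the power tends to one when $\pi_1=1$.

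For a procedure based on $t$-statistics, $E(R/m)$ is the same under the two models in Theorem 2.2(ii). Since $R/m\le V/\max(R,1)+\pi_1$, it is at most $\gamma+\tanh^2(a/2)+\eta+o(1)$. Both $a$ and $\eta$ are arbitrary. The worst-case power over configurations with $\pi_1=1$ is therefore at most $\gamma+o(1)$.

### 2.3. Estimating $\pi_1$

Call $f$ a *window* if $0\le f\le f(0)=1$ and
$$f(x)=\int e^{\mathrm iux}h(u)\,du$$
for a real, even, infinitely differentiable $h$ with compact support in $(-1,1)$. Following [12], set
$$\hat\pi_1^T=1-\frac1m\sum_{i=1}^m\int h(u)\,e^{u^2s_T^2/2}\cos(us_TT_i)\,du. \tag{2.2}$$

**Theorem 2.4.** *Let $f$ be a window.*

*(i) Uniformly over $P_1,\dots,P_m\in\mathcal P$,*
$$\hat\pi_1^T=\frac1m\sum_{i=1}^m\{1-f(s_T\theta_i)\}+o_P(1). \tag{2.3}$$

*(ii) If $n^{-1}\log m\to\beta\in[0,\infty]$, then there is a function $\hat\pi_1^X$ of the full data that satisfies (2.3) uniformly, with $s_X$ in place of $s_T$.*

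The average in (2.3) never exceeds $\pi_1$, so both estimators are asymptotically conservative without any condition on the signals. Since $f$ vanishes at infinity, any fixed window gives consistency under the conditions of Corollary 2.1. No knowledge of $\varepsilon_n$ is needed for this. In particular, the noncentralities may tend to zero, whereas [6] requires them to diverge.

To attain the constant $\Psi(a)$, we use the limiting Chebyshev function of van der Maas [21]. Fix $0<\alpha<1$. Let $g_0$ be the squared characteristic function of a smooth even density with compact support in $\{|u|<(1-\alpha)/2\}$, and put
$$f(x)=g_0(x)\,\frac{\cos^2\bigl(\tfrac\alpha2\sqrt{x^2-a^2}\bigr)}{\cosh^2(\alpha a/2)}.$$
This function is entire of exponential type less than one, and it decays rapidly on $\mathbb R$. By the Paley–Wiener theorem it is a window. Moreover, $f(x)\le2\Psi(\alpha a)$ for $|x|\ge a$.

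On $\mathcal P(a/s_T)^m$, the average in (2.3) therefore lies in $[\pi_1-2\Psi(\alpha a),\pi_1]$. Adding $\Psi(\alpha a)$ to the estimator and projecting onto $[0,1]$ gives risk at most $\Psi(\alpha a)+o(1)$. The same argument applies to $\hat\pi_1^X$. Letting $\alpha\uparrow1$, we obtain
$$\limsup\mathcal R_T(a/s_T)\le\Psi(a),\qquad\limsup\mathcal R_X(a/s_X)\le\Psi(a). \tag{2.4}$$

## 3. Two-sample $t$-test

### 3.1. Basic set-up

Suppose now that row $i$ consists of two independent samples, of sizes $n_1=n$ and $n_2\asymp n$, from laws $P_i,P_i'\in\mathcal P$. The null hypothesis is $\mu_i=\mu_i'$. The statistic and its noncentrality are
$$T_i^*=\frac{\bar X_i-\bar Y_i}{\sqrt{S_{1i}^2/n_1+S_{2i}^2/n_2}},\qquad \theta_i=\frac{\mu_i-\mu_i'}{\sqrt{\sigma_i^2/n_1+\sigma_i'^2/n_2}}.$$
Define $\pi_1$, $\mathcal P(\varepsilon)$ and $\mathcal R_T$ as before, using pairs of laws.

### 3.2. Main results

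**Theorem 3.1.** *Theorems 2.2 and 2.4(i) hold for $T_1^*,\dots,T_m^*$, with the same $s_T$. In the analogue of Theorem 2.2(ii), the null statistics have exactly Student's law with $n_1+n_2-2$ degrees of freedom.*

## 4. Concluding remarks and discussion

Under $q$ moments, a sample can contain an observation of size $\sigma\sqrt n$ with probability of order $n^{1-q/2}$. This is negligible for a single test. It becomes comparable to the sampling error $m^{-1/2}$ at $m=n^{q-2}$. We have shown that no processing of the $t$-statistics removes its effect, although the full data can.

The results have several limitations. First, they are asymptotic and depend on $m$ through $\log m$, so they do not locate the transition for a given data set. We report no simulations, and the full-data estimator for $\beta>0$ is a theoretical construction. Second, for $\beta>0$ and fixed $K$, we have found the order of the full-data bandwidth but not its exact constant. Third, Theorem 2.1 uses error laws that vary between rows, and a common unknown error law may give a different answer. Finally, we have not treated relative error when $\pi_1\to0$, or the full-data problem for two samples.

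## Appendix: Proofs of main results

Constants $c,C>0$ may depend on fixed parameters, but not on $n$, $m$ or the populations.

### A.1. Preliminary lemmas

**Lemma A.1.** *Fix $0<\kappa<1$. If $|t|\le\kappa k$, then the Chebyshev partial sum of degree $k$ approximates $e^{\mathrm itx}$ on $[-1,1]$ with error at most $Ce^{-ck}$.*

**Proof.** Suppose a function is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axes $\cosh y$, $\sinh y$. Its Chebyshev partial sum then has error at most $2Me^{-ky}/(e^y-1)$ [20, Theorem 8.2]. Take $M=e^{\kappa k\sinh y}$, and choose $y>0$ with $\kappa\sinh y<y$. ∎

**Lemma A.2.** *Let $0<\epsilon<b$ and $k\ge1$. There are probability measures $G_0,G_1$ on $\{0\}\cup\{\epsilon\le|x|\le b\}$ whose moments agree up to order $2k$, with*
$$G_1\{0\}=0,\qquad G_0\{0\}=\operatorname{sech}^2\{k\operatorname{artanh}(\epsilon/b)\}.$$

**Proof.** Let $Q(y)$ be the Chebyshev polynomial of degree $k$ evaluated at $(b^2+\epsilon^2-2y)/(b^2-\epsilon^2)$. There are points $\epsilon^2=y_0<\dots<y_k=b^2$ with $Q(y_l)=(-1)^l$. The Lagrange weights $w_l=\prod_{j\ne l}y_j/(y_j-y_l)$ have sign $(-1)^l$. They satisfy $\sum w_lF(y_l)=F(0)$ for all polynomials $F$ of degree at most $k$. Hence
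$$\sum w_l=1,\qquad \sum|w_l|=Q(0)=\cosh\{2k\operatorname{artanh}(\epsilon/b)\}.$$
Let $w$ put mass $w_l/2$ at each of $\pm\sqrt{y_l}$. The measures $\delta_0+w^-$ and $w^+$ have equal moments up to order $2k$, and both have mass $\{1+Q(0)\}/2$. Normalize them. ∎

**Lemma A.3.** *Fix $a,\eta>0$ and $0<\tau\le1$. For large $s$, there are probability measures $G_0,G_1$ on $\{0\}\cup\{a/s\le|\theta|\le s^2\}$ with $G_1\{0\}=0$ and $G_0\{0\}\to2\Psi((1+2\eta)a)$ as $s\to\infty$. Their difference $\nu=G_0-G_1$ satisfies*
$$\|\nu*\varphi_\tau\|_\infty\le Ce^{-\tau^2(1+\eta)^2s^2/2},\qquad\int_{|x|>2s^2}|\nu*\varphi_\tau|\le4\bar\Phi(s^2). \tag{A.1}$$

**Proof.** Apply Lemma A.2 with $\epsilon=a/s$, $b=s^2$ and $k=\lceil(1+2\eta)s^3/2\rceil$. By Lemma A.1, $|\hat\nu(t)|\le Ce^{-cs^3}$ for $|t|\le(1+\eta)s$. Elsewhere $|\hat\nu|\le2$. Fourier inversion gives the first bound. The second follows from the support of $\nu$. ∎

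The next lemma is Le Cam's method. We write $H^2(Q_0,Q_1)=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$.

**Lemma A.4.** *Let $\Pi_0,\Pi_1$ be probability measures on $\mathcal P(\varepsilon)$. Let $Q_0,Q_1$ be the resulting laws of what is observed from one row. If $mH^2(Q_0,Q_1)\to0$, then the minimax risk is at least $\frac12|\Pi_0(\mu=0)-\Pi_1(\mu=0)|-o(1)$.*

**Proof.** Draw the $P_i$ independently from $\Pi_k$, and put $p_k=\Pi_k(\mu\ne0)$. Then $E_k|\pi_1-p_k|\le m^{-1/2}$ and $\|Q_0^{\otimes m}-Q_1^{\otimes m}\|\to0$. For any estimator with values in $[0,1]$, the triangle inequality gives
$$E_0|\hat\pi_1-p_0|+E_1|\hat\pi_1-p_1|\ge|p_0-p_1|-o(1).\qquad∎$$

For the upper bound, we need the characteristic function of $T$ with an additive error close to $n^{1-q/2}$. When $q>3$, this is smaller than the Berry–Esseen error.

**Lemma A.5.** *Fix $\delta>0$ with $q\delta<q/2-1$. Put $r_n=n^{\delta/4}$ and $\Delta_n=n^{1-q/2+q\delta}$. The following hold uniformly over $P\in\mathcal P$.*

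*(a) Uniformly in $|\theta|\le r_n^{1/2}$ and $|t|\le\log n$,*
$$Ee^{\mathrm itT}=e^{\mathrm it\theta-t^2/2}\{1+o(1)\}+O(\Delta_n).$$

*(b) If $|\theta|>r_n^{1/2}$, then $P(|T|\le r_n^{1/2}/4)=O(\Delta_n)$.*

**Proof.** Take $\sigma=1$. Replace each error $\epsilon_j$ by $\epsilon_j1\{|\epsilon_j|\le n^{1/2-\delta}\}$, keeping $\mu$ fixed. This changes $T$ with probability at most $K\Delta_n$. Let $\xi_j$ be the truncated error divided by $\sqrt n$, and put
$$W=\sum\xi_j,\qquad V=\sum\xi_j^2-1,\qquad D=\frac{nV+1-W^2}{n-1}.$$
Then $T=(\theta+W)(1+D)^{-1/2}$ whenever $D>-1$.

By the moment condition and the choice of $\delta$, each of $n|E\xi_1|$, $|nE\xi_1^2-1|$ and $nE|\xi_1|^3$ is at most $Kn^{-\delta}$. For complex $z,w$ with $|z|,|w|\le r_n$, Taylor's formula gives
$$n\bigl(Ee^{z\xi_1+w\xi_1^2}-1\bigr)=z^2/2+w+O(r_n^3n^{-\delta}).$$
Since $r_n^3n^{-\delta}=r_n^{-1}$ and $r_n^4/n=O(r_n^{-1})$, it follows that
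$$Ee^{zW+wV}=e^{z^2/2}\{1+O(r_n^{-1})\}. \tag{A.2}$$

Apply Cauchy's inequalities on the polydisc $|z-\mathrm it|\le1/\log n$, $|w|\le r_n$. For fixed $l,j\ge0$, they give
$$|Ee^{\mathrm itW}W^l(r_nV)^j|\le C(\log n)^le^{-t^2/2}.$$
Now $r_nD$ is a linear combination of $r_nV$, $1$ and $W^2$ with bounded coefficients. Hence
$$|Ee^{\mathrm itW}W^lD^j|\le C(\log n)^{l+2j}r_n^{-j}e^{-t^2/2},\qquad|t|\le\log n. \tag{A.3}$$

Let $x=t(\theta+W)$, and let $J$ be even. There are fixed polynomials $p_j$ of degree at most $j$ such that
$$\Bigl|e^{\mathrm itT}-e^{\mathrm ix}\Bigl\{1+\sum_{j=1}^{J-1}p_j(x)D^j\Bigr\}\Bigr|\le C(1+x^J)D^J.$$
For $|D|\le1/2$, this is Taylor's formula in $D$. For $|D|>1/2$, each term on the left is bounded by a multiple of the right side.

Under the conditions of (a), (A.3) bounds the expectation of the $j$th term in the sum by
$$C(\log n)^{4j}r_n^{-j/2}e^{-t^2/2}=o(e^{-t^2/2}).$$
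By (A.3) at frequency zero, the remainder has expectation at most $C(\log n)^{4J}r_n^{-J/2}$. This is $O(\Delta_n)$ for large $J$. The leading term is given by (A.2), which proves (a).

The event in (b) implies $|W|>r_n^{1/2}/2$ or $|D|>1/2$. By (A.3) at frequency zero and Markov's inequality, both probabilities are smaller than any power of $n$. ∎

The remaining lemmas concern the full data. The first is a truncated form of the Poisson estimator of an exponential; see [3].

**Lemma A.6.** *Let $Y_1,\dots,Y_l$ be i.i.d. with finite variance, let $0<\eta<1$, and put $l'=(1-\eta)l$ and $A=t^2EY_1^2/l'$. Define*
$$\mathcal E_t=\sum_{k=0}^le^{-l'}\frac{l'^k}{k!}\prod_{j=1}^k\Bigl(1+\frac{\mathrm itY_j}{l'}\Bigr).$$
*Then $E|\mathcal E_t|^2\le e^A$ and $|E\mathcal E_t-e^{\mathrm itEY_1}|\le e^{A/2-\eta^2l/4}$.*

**Proof.** Extend the sample to an infinite sequence, and let $J$ be an independent Poisson variable with mean $l'$. The product $\Xi=\prod_{j\le J}(1+\mathrm itY_j/l')$ has $E\Xi=e^{\mathrm itEY_1}$ and $E|\Xi|^2=e^A$. Also $\mathcal E_t=E(\Xi1\{J\le l\}\mid Y_1,Y_2,\dots)$ and $P(J>l)\le e^{-\eta^2l/2}$. Apply the Jensen and Cauchy–Schwarz inequalities. ∎

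Fix $d\ge2$, and let $\Sigma$ be the probability simplex in $\mathbb R^d$. For $p\in\Sigma$, let $\mathbf C$ be multinomial with parameters $(n,p)$. Stirling's formula gives, uniformly in $0\le k\le n$,
$$\lambda_k:=\prod_{j=0}^{k-1}\frac{n-j}{n+d+j}=\exp\{-nI(k/n)+O(\log n)\}. \tag{A.4}$$

**Lemma A.7.** *(a) Every polynomial $F$ on $\Sigma$ of degree at most $k\le n$ can be written as $F(p)=E_pU(\mathbf C)$, where $U$ depends linearly on $F$ and*
$$\|U\|_\infty^2\le(n+1)^d\|F\|_\infty^2/\lambda_k.$$

*(b) Let $d=2$. If two probability laws for $p$ have equal moments up to order $k\le n$, then the probabilities they give to any value of $\mathbf C$ differ by at most $Cn^{3/2}\lambda_k^{1/2}$.*

**Proof.** Give $p$ the uniform law. Then $\mathbf C$ is uniform on at most $(n+1)^d$ points. Let $\mathcal AU(p)=E_pU(\mathbf C)$. Its adjoint is $\mathcal A^*F=E\{F(p)\mid\mathbf C\}$.

The formulas for Dirichlet moments and multinomial factorial moments show that $\mathcal A\mathcal A^*$ maps a monomial of degree $j$ to $\lambda_j$ times itself, plus terms of lower degree. The operator is self-adjoint. It therefore equals $\lambda_j$ on the space $\mathcal H_j$ of polynomials of degree $j$ orthogonal to all lower degrees. This is the known spectrum of the Bernstein–Durrmeyer operator [9].

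For (a), write $F=\sum_{j\le k}F_j$ with $F_j\in\mathcal H_j$, and take $U=\mathcal A^*\sum F_j/\lambda_j$. Then $\mathcal AU=F$ and $\|U\|_2^2\le\|F\|_2^2/\lambda_k$. Finally, $\|U\|_\infty^2\le(n+1)^d\|U\|_2^2$.

For (b), let $U$ be the indicator of one value of $\mathbf C$. The component of $\mathcal AU$ in $\mathcal H_j$ has $L^2$ norm at most $\lambda_j^{1/2}$. It is a multiple of a Legendre polynomial, so its supremum norm is at most $\{(2j+1)\lambda_j\}^{1/2}$. Only the components with $k<j\le n$ contribute to the difference. ∎

**Lemma A.8.** *Fix real $y_1,\dots,y_d$, a number $\eta>0$, and a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[1+2\eta,\infty)$. For $|t|\le k/(1+2\eta)$, there are polynomials $F_t$ of degree at most $k$, depending continuously on $t$, such that*
$$\sup_{p\in\Sigma}\Bigl|F_t(p)-\chi\Bigl(\sum p_ly_l^2\Bigr)\exp\Bigl(\mathrm it\sum p_ly_l\Bigr)\Bigr|\le C/k.$$

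**Proof.** For $x\in\mathbb R^d\setminus\{0\}$, put $p_l(x)=x_l^2/|x|^2$ and $\phi(x)=\sum p_l(x)y_l$. Then
$$|\nabla\phi(x)|^2=\frac4{|x|^2}\sum p_l(x)\{y_l-\phi(x)\}^2\le\frac4{|x|^2}\sum p_l(x)y_l^2.$$
Let $\chi_0$ be a smooth function supported near $1$, with $\chi_0(1)=1$. Set
$$G(x)=\chi_0(|x|)\,\chi\Bigl(\sum p_l(x)y_l^2\Bigr)e^{\mathrm it\phi(x)}.$$
If the support of $\chi_0$ is small enough, then $|t\nabla\phi|\le2\kappa_1k$ on the support of $G$, for some $\kappa_1<1$.

Fix $\kappa_2\in(\kappa_1,1)$. For $|\xi|\ge2\kappa_2k$, consider the phase $\{t\phi(x)-\xi\cdot x\}/|\xi|$ on that support. Its gradient has length at least $1-\kappa_1/\kappa_2$, and its derivatives of each order are uniformly bounded. Integrating by parts $d+1$ times gives $|\hat G(\xi)|\le C|\xi|^{-d-1}$. Hence
$$G(x)=(2\pi)^{-d}\int_{|\xi|\le2\kappa_2k}\hat G(\xi)e^{\mathrm i\xi\cdot x}\,d\xi+O(1/k).$$

For $|x|=1$, Lemma A.1 replaces $e^{\mathrm i\xi\cdot x}$ by a polynomial of degree $2k$ in $\xi\cdot x/|\xi|$. Since $\hat G$ is bounded, the additional error is $O(k^de^{-ck})$. Now average over all sign changes of the coordinates of $x$. This leaves $G$ unchanged and produces a polynomial of degree at most $k$ in the variables $x_l^2=p_l$. ∎

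### A.2. Proof of Theorem 2.1

The norm $\|\nu*\varphi_\tau\|_1$ is non-increasing in $\tau$, so we may assume that $r=(1-\tau^2)^{-1/2}\ge2$.

For $x=(\theta,\Lambda)\in\mathbb R\times[0,\infty)$, choose $v\in\mathbb R^{n-1}$ with $|v|^2=\Lambda$. Let $M_x$ be the law of $\sqrt{n-1}\,Y_0/|Y|$, where $(Y_0,Y)$ is normal in $\mathbb R^n$ with mean $(\theta,v)$ and identity covariance. This is the doubly non-central $t$ law, and $M_{(\theta,0)}=M_\theta$. Put $w(x)=\max(1,\Lambda/n)^{q/2}$.

*Step 1: moving noise into the parameters.* The ratio $Y_0/|Y|$ is unchanged when $(Y_0,Y)$ is multiplied by $r$. Since $r^2=r^2\tau^2+1$, we obtain
$$M_x=EM_{x'},\qquad x'=\bigl(r(\theta+\tau Z_0),\ r^2|v+\tau\mathbf Z|^2\bigr), \tag{A.5}$$
where $(Z_0,\mathbf Z)$ is standard normal in $\mathbb R^n$.

Apply (A.5) at $x=(\theta,0)$ and integrate with respect to $\nu$. This gives $\int M_\theta\,d\nu=\int M_x\,d\nu_1$, where $\nu_1$ is the product of a dilation of $\nu*\varphi_\tau$ and the law of $(r^2-1)\chi_{n-1}^2$. In particular,
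$$\int w\,d|\nu_1|\le C\|\nu*\varphi_\tau\|_1.$$

Next, run the Markov transition $x\mapsto x'$ until $\Lambda\ge n$. From any state with $\Lambda<n$, the chain stops at the next step with probability at least $P(3\chi^2_{n-1}\ge n)\ge1/2$. From such a state we also have $Ew(x')\le C$. The stopped state $x^*$ therefore satisfies $Ew(x^*)\le2Cw(x)$. By (A.5) and optional stopping for bounded martingales, $M_x=EM_{x^*}$. We thus obtain a signed measure $\nu_2$ on $\{\Lambda\ge n\}$ with
$$\int M_\theta\,d\nu=\int M_x\,d\nu_2,\qquad\int w\,d|\nu_2|\le C\|\nu*\varphi_\tau\|_1. \tag{A.6}$$

*Step 2: realizing $M_x$ by one outlier.* Fix $x=(\theta,\Lambda)$ with $\Lambda\ge n$, and let $|\ell|=\sqrt{\Lambda/(n-1)}\ge1$. Give $\ell$ the sign of $\theta$ if $|\theta|>2|\ell|$, and the opposite sign otherwise, treating $0$ as positive. For $n\ge4$,
$$|\theta-\ell|\ge|\ell|,\qquad|\theta+(n-1)\ell|\ge|\ell|. \tag{A.7}$$

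Put $L=\sqrt n\,\ell$ and $p=c_0|L|^{-q}$. Let $P_x$ be the law of
$$(\theta-\ell)/\sqrt n+Z+LB,$$
where $B$ is Bernoulli with parameter $p$ and independent of $Z$. We have $\|L(B-p)\|_q\le2c_0^{1/q}$. For a small constant $c_0=c_0(q,K)$, Minkowski's inequality gives $P_x\in\mathcal P$ and $1\le\sigma\le2$.

Also $np\le c_0n^{1-q/2}\to0$, and the mean of $P_x$ satisfies $\sqrt n\mu=\theta-\ell+np\ell$. By (A.7), $|\theta(P_x)|\ge1/4$ for all large $n$.

Condition on the Bernoulli variables in a sample from $P_x$, and suppose that $j$ of them equal one. The sample is then normal with identity covariance. Its $t$-statistic has law $M_{x_j}$, where
$$x_j=\Bigl(\theta+(j-1)\ell,\ \frac{j(n-j)}{n-1}\Lambda\Bigr).$$
Note that $x_1=x$. With $b_j=\binom njp^j(1-p)^{n-j}$, it follows that
$$M_x=\frac{\mathcal L_{P_x}-b_0M_{x_0}-b_nM_{x_n}}{b_1}-\sum_{j=2}^{n-1}\frac{b_j}{b_1}M_{x_j}. \tag{A.8}$$

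*Step 3: removing multiple outliers.* The second coordinates of $x_0$ and $x_n$ are zero. By (A.7), $M_{x_0}$ and $M_{x_n}$ are the laws of the $t$-statistic under normal populations with $|\theta(P)|\ge1$. The first term of (A.8) is therefore of the form required in (2.1), with total weight at most
$$\frac2{b_1}\le\frac4{np}\le Cn^{q/2-1}w(x).$$

For $2\le j\le n-1$, the second coordinate of $x_j$ lies in $[\Lambda,j\Lambda]$. These states remain in $\{\Lambda\ge n\}$. For large $n$, uniformly in $x$,
$$\sum_{j=2}^{n-1}\frac{b_j}{b_1}w(x_j)\le w(x)\sum_{j\ge2}\frac{j^{q/2}(2np)^{j-1}}{j!}\le\frac{w(x)}2.$$

Substitute (A.8) into (A.6), and repeat the substitution in the remaining sum. After $k$ rounds, the remainder has $w$-weighted norm at most $2^{-k}\int w\,d|\nu_2|$. Since $w\ge1$, it tends to zero in total variation. The first terms form a convergent series of signed measures. Its sum $\Gamma$ has norm at most $2Cn^{q/2-1}\int w\,d|\nu_2|$. Together with (A.6), this proves (2.1). ∎

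### A.3. Proof of Theorem 2.2

We first prove (ii). Take $G_0,G_1$ from Lemma A.3 with $s^2=(q-2)\log n$, and choose $\tau<1$ with $\tau(1+\eta)>1$. Apply Theorem 2.1 to $\nu=G_0-G_1$. Since $n^{q/2-1}=e^{s^2/2}$, (A.1) gives
$$\|\Gamma\|\le Ce^{s^2/2}\bigl\{s^2e^{-\tau^2(1+\eta)^2s^2/2}+\bar\Phi(s^2)\bigr\}\to0.$$
Evaluating (2.1) on the whole line shows that $\Gamma^+$ and $\Gamma^-$ have the same mass $g_n\to0$. Identify $\theta$ with the population $N(\theta/\sqrt n,1)$, and set
$$\Pi_0=\frac{G_0+\Gamma^-}{1+g_n},\qquad\Pi_1=\frac{G_1+\Gamma^+}{1+g_n}.$$
For large $n$, these measures are carried by $\mathcal P(a/s)$. By (2.1), they give the same law to $T$. Their null masses are $2\Psi((1+2\eta)a)+o(1)$ and $0$. Since $\eta$ is arbitrary, (ii) follows.

The upper bound in (i) is (2.4), which rests on Theorem 2.4, proved in Section A.5. For the lower bound, we may pass to subsequences and treat two cases separately. If $m\ge n^{q-2}$, it follows from (ii) and Lemma A.4.

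If $m<n^{q-2}$, then $s_T^2=\log m$. We give an argument that covers any $s$ with $s^2\sim\log m$, even when the full data are observed. Use the populations $N(\theta/\sqrt n,1)$, for which $\sqrt n\bar X\sim N(\theta,1)$ is sufficient. Take $G_0,G_1$ from Lemma A.3 with $\tau=1$ and $\eta<1$. Put $\Pi_k=(1-\eta)G_k+\eta G_*$, where $G_*$ is uniform on $\{a/s\le|\theta|\le2s^2\}$.

Both mixture densities are at least $c/s^2$ on $[-2s^2,2s^2]$. Bound $H^2$ by the chi-squared integral on this interval and by the $L^1$ distance outside it. By (A.1),
$$H^2(Q_0,Q_1)\le Cs^4e^{-(1+\eta)^2s^2}+4\bar\Phi(s^2)=o(1/m).$$
Lemma A.4 gives the lower limit $(1-\eta)\Psi((1+2\eta)a)$. Let $\eta\downarrow0$. ∎

### A.4. Proof of Theorem 2.3

Part (i) is (2.4). If $\beta=0$, then $s_X^2\sim\log m$, and the last argument of Section A.3 proves (ii).

For (iii), put $N=\sqrt n\,s_X$. Then $N/n\to\omega=I^{-1}(\min\{\beta,\log4\})>0$. We use the laws on $\{-1,1\}$ with mean $x$, where $|x|\le b<1$. They satisfy $|\theta|\ge\sqrt n|x|$. Their standardized $q$th moment is continuous in $x$ and equals one at $x=0$. They therefore belong to $\mathcal P$ for small $b$ when $K$ is given, and for any given $b<1$ when $K$ is large. The number of observations equal to $1$ is sufficient.

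Apply Lemma A.2 with $\epsilon=a/N$ and $k=\lceil n/2\rceil$. The two laws of a row are then identical, so Lemma A.4 gives
$$\liminf\mathcal R_X(a/s_X)\ge\Psi\{a/(b\omega)\}>0.$$
If $\beta\ge\log4$, then $\omega=1$, and letting $b\uparrow1$ completes the proof.

Suppose that $\beta<\log4$. Fix $\omega'\in(\omega,1)$, and take $b$ so close to one that $\log(1/b)<I(\omega')-\beta$. Apply Lemma A.2 with $k=\lceil\omega'n/2\rceil$ instead. Let $G_*$ be the uniform law on $[-b,b]$, with the mass in $(-a/N,a/N)$ moved to $a/N$.

Before this mass is moved, every count has probability at least $b^n/(n+1)$, because $1\pm bu\ge b(1\pm u)$ for $|u|\le1$. Moving the mass changes these probabilities by bounded factors, because $a/N=O(1/n)$. For the priors $(1-\eta)G_0+\eta G_*$ and $(1-\eta)G_1+\eta G_*$, Lemma A.7(b) and (A.4) now give
$$H^2(Q_0,Q_1)\le\chi^2(Q_0,Q_1)\le n^Cb^{-n}e^{-nI(\omega')}=o(1/m).$$
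Lemma A.4 gives the lower limit $(1-\eta)\Psi\{a\omega'/(b\omega)\}$ for all large $K$. Let $\eta\downarrow0$, $b\uparrow1$ and $\omega'\downarrow\omega$. ∎

### A.5. Proof of Theorem 2.4

Let $h$ be supported in $[-\kappa,\kappa]$, where $0<\kappa<1$.

*Part (i).* Write $s=s_T$, and denote the integral in (2.2) by $U(T_i)$. Then $|U|\le Ce^{\kappa^2s^2/2}\le Cm^{\kappa^2/2}$, so the variance of $\hat\pi_1^T$ tends to zero. It remains to show that $EU(T)=f(s\theta)+o(1)$ uniformly.

Choose $\delta>0$ with $q\delta<(1-\kappa^2)(q/2-1)$. Since $e^{s^2/2}\le n^{q/2-1}$, we have $e^{\kappa^2s^2/2}\Delta_n\to0$. If $|\theta|\le r_n^{1/2}$, the claim follows by integrating Lemma A.5(a).

If $|\theta|>r_n^{1/2}$, then $f(s\theta)=o(1)$. Integration by parts gives $|U(y)|\le C_Je^{s^2/2}(s/|y|)^J$ for every $J$. For large $J$, this is $o(1)$ uniformly on $|y|\ge r_n^{1/2}/4$. Lemma A.5(b) then gives $EU(T)=o(1)$.

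*Part (ii).* Put $N=\sqrt n\,s_X$, so that $s_X\theta=N\mu/\sigma$. For each row we construct statistics $U_t$, $|t|\le\kappa N$, and set
$$U=\operatorname{Re}\int h(u)U_{uN}\,du.$$
The estimator $\hat\pi_1^X$ is one minus the average of $U$ over the rows.

Fix a small $\eta>0$. Use the first $n_0=\lfloor\eta n\rfloor$ observations as a pilot sample, and let $\hat\rho^2$ be the mean of their squares. Put $\rho^2=\mu^2+\sigma^2$ and $v=\rho^2/\hat\rho^2$. If $\hat\rho=0$, set $v=\infty$ and interpret $U_t$ and $f(N\mu/\hat\rho)$ as zero. Otherwise, put $Y_j=X_j/\hat\rho$ for the remaining observations. Given the pilot, these have mean $\mu/\hat\rho$ and second moment $v$.

We have $E|X|^q\le K'\rho^q$ with $K'=(1+K^{1/q})^q$. Hence $X^2/\rho^2$ is uniformly integrable over $\mathcal P$, and $v\to1$ in probability uniformly. Hoeffding's inequality for the truncated squares gives, for each $x>0$ and all large $n$,
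$$P(v>1+x)\le e^{-c(x)n}. \tag{A.9}$$

We also have, uniformly over $\mathcal P$,
$$E|f(N\mu/\hat\rho)-f(N\mu/\sigma)|\to0. \tag{A.10}$$
Indeed, $\sup_x|f(cx)-f(x)|\to0$ as $c\to1$, so $\hat\rho$ may be replaced by $\rho$. If $|\mu|/\rho\le N^{-1/2}$, then $\sigma/\rho\to1$. Otherwise both arguments of $f$ exceed $N^{1/2}$ in absolute value.

*The case $\beta=0$.* Let $U_t$ be the statistic $\mathcal E_t$ of Lemma A.6, computed from the $n-n_0$ variables $Y_j$. By (A.9), with probability tending to one, $v\le1+\eta$ in all $m$ rows.

Condition on such pilots. Since $N^2\sim n\log m$, we have $A\le\kappa\log m$ when $\eta$ is small and $n$ is large. By Lemma A.6, each $U$ has conditional variance $O(m^\kappa)$ and conditional mean $f(N\mu/\hat\rho)+o(1)$. Chebyshev's inequality and (A.10) prove the claim.

*The case $\beta>0$.* Now $N/n\to\omega>0$ and $I(\omega)\le\beta$. The pilot may fail in many rows, so we need a statistic that is bounded whatever the pilot does. We split $Y$ into a part with finitely many values and a small remainder, and treat these on separate blocks.

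Divide the remaining observations into a block of size $n'=n-2n_0$ and a block of size $n_0$. Choose $\eta$ so small that
$$\omega':=\kappa\omega\,\frac{1+2\eta}{1-2\eta}<\omega.$$
Put $c_1=\{I(\omega)-I(\omega')\}/2$, and fix $0<\zeta<\min\{c_1,c(3),\eta^3\}/4$. For an integer $B$, let
$$g(y)=\operatorname{sign}(y)\min\{\lfloor B|y|\rfloor/B,\ B\}.$$
This function takes finitely many values. It satisfies
$$|g(y)|\le|y|,\qquad\{y-g(y)\}^2\le B^{-2}+B^{2-q}|y|^q.$$
Write $E_*$ for expectation given the pilot.

On the block of size $n_0$, compute $\mathcal E_t$ from the remainders $Y_j-g(Y_j)$, and put
$$U_t''=\mathcal E_t\,1\{|\mathcal E_t|\le e^{2\zeta n}\}.$$
When $v\le4$, we have $E_*|Y|^q\le2^qK'$. Since $|t|\le n$, we can fix $B$ so large that $A\le\zeta n$ whenever $v\le4$. The truncation then changes the mean by at most $e^{A-2\zeta n}\le e^{-\zeta n}$. By Lemma A.6,
$$E_*U_t''=e^{\mathrm itE_*\{Y-g(Y)\}}+o(1)\qquad\text{uniformly on }\{v\le4\}.$$

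On the block of size $n'$, use the counts of the values $g(Y_j)$. Apply Lemma A.8 with $\chi=1$ on $[0,1+\eta]$ and $k=\lceil(1+2\eta)\kappa N\rceil$, so that $k/n'\to\omega'$. Lemma A.7(a) and (A.4) give a statistic $U_t'$ such that, for large $n$ and uniformly over all pilots with $\hat\rho>0$,
$$|U_t'|^2\le e^{\{I(\omega)-c_1\}n},\qquad E_*U_t'=\chi\{E_*g(Y)^2\}\,e^{\mathrm itE_*g(Y)}+o(1).$$

Set $U_t=U_t'U_t''$. The two factors are independent given the pilot, and $E_*g(Y)^2\le v$. There are three cases.

- If $v\le1+\eta$, then $E_*U_t=e^{\mathrm it\mu/\hat\rho}+o(1)$.
- If $1+\eta<v\le4$, then $|E_*U_t|\le2$. This event has probability $o(1)$.
- If $v>4$, then $|E_*U_t|\le2e^{2\zeta n}$. By (A.9), this event contributes at most $2e^{\{2\zeta-c(3)\}n}=o(1)$.

Integrating against $h$ and using (A.10), we get $EU=f(N\mu/\sigma)+o(1)$ uniformly. Finally,
$$U^2\le Ce^{\{I(\omega)-c_1+4\zeta\}n}=o(m),$$
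so the variance of the average tends to zero. ∎

### A.6. Proof of Theorem 3.1

For the upper bound, standardize and truncate each sample as in Lemma A.5. This gives independent pairs $(W_1,D_1)$ and $(W_2,D_2)$. Let $c_1^2$ and $c_2^2$ be the shares of the two samples in the variance of $\bar X-\bar Y$, so that $c_1^2+c_2^2=1$. Then $T^*=(\theta+W)(1+D)^{-1/2}$, with
$$W=c_1W_1-c_2W_2,\qquad D=c_1^2D_1+c_2^2D_2.$$
By independence and (A.2), $Ee^{\mathrm itW}=e^{-t^2/2}\{1+o(1)\}$. Expanding $W^lD^j$ and applying (A.3) to each sample, at the frequencies $c_1t$ and $-c_2t$, proves (A.3) for $(W,D)$. The rest of Lemma A.5 uses only these two facts. The proofs of Theorem 2.4(i) and of the first bound in (2.4) are then unchanged.

For the lower bounds, put
$$n_*=n_1+n_2-2,\qquad b^2=\frac{n_*}{n_1(n_1-1)}.$$
Take the second population to be normal with mean zero and variance $n_2(n_2-1)/\{n_1(n_1-1)\}$. Suppose that the first sample is normal with identity covariance and an arbitrary mean vector. Then $\bar X-\bar Y$ has variance $b^2$. The squared denominator of $T^*$ is independent of it and equals $b^2/n_*$ times a non-central $\chi^2_{n_*}$ variable. Thus $T^*$ is doubly non-central $t$ with $n_*$ degrees of freedom.

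Step 1 of Section A.2 applies with $n_*$ in place of $n-1$. In Step 2, take $|\ell|=\sqrt{\Lambda/n_*}$ and $L=nb\ell$, and let the first population be the law of $b(\theta-\ell)+Z+LB$. As before, $L^2=n\Lambda/(n-1)$. The formulas for $x_j$ and $b_j$ are therefore unchanged, and so is Step 3. Since $|\ell|\ge\sqrt{n/n_*}$, Theorem 2.1 holds with $1/4$ replaced by another positive constant. This proves the analogue of Theorem 2.2(ii) as in Section A.3, and hence the lower bound for $m\ge n^{q-2}$.

For $m<n^{q-2}$, take the first population to be $N(b\theta,1)$. Then $T^*$ has the law of $(\theta+Z)/\sqrt{\chi^2_{n_*}/n_*}$, with an independent denominator whose law does not depend on $\theta$. The Hellinger bound of Section A.3 for $\theta+Z$ therefore also holds for $T^*$. ∎

## References

[1] Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

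[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

[3] Beskos, A., Papaspiliopoulos, O., Roberts, G.O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. Roy. Statist. Soc. Ser. B* **68** 333–382.

[4] Brennan, J., Vinayak, R.K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.

[5] Cai, T.T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

[6] Cao, H. and Kosorok, M.R. (2011). Simultaneous critical values for $t$-tests in very high dimensions. *Bernoulli* **17** 347–394.

[7] Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47** 93–126.

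[8] Chen, X. (2019). Uniformly consistently estimating the proportion of false null hypotheses via Lebesgue–Stieltjes integral equations. *J. Multivariate Anal.* **173** 724–744.

[9] Derriennic, M.-M. (1985). On multivariate approximation by Bernstein-type polynomials. *J. Approx. Theory* **45** 155–166.

[10] Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* **102** 1282–1288.

[11] Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* **32** 1035–1061.

[12] Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *J. Roy. Statist. Soc. Ser. B* **70** 461–493.

[13] Jin, J. and Cai, T.T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102** 495–506.

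[14] Lee, J. and Kennedy, E.H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[15] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[16] Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* **42** 2003–2025.

[17] Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34** 373–393.

[18] Storey, J.D. (2002). A direct approach to false discovery rates. *J. Roy. Statist. Soc. Ser. B* **64** 479–498.

[19] Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

[20] Trefethen, L.N. (2013). *Approximation Theory and Approximation Practice*. Philadelphia: SIAM.

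[21] van der Maas, G.J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* **25** 121–124.

[22] Vinayak, R.K., Kong, W., Valiant, G. and Kakade, S.M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

[23] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.
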